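# A short proof of the robust error bound for the parallel BUG integrator for tree tensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel basis update and Galerkin (BUG) integrator of Ceruti, Kusch, Lubich and Sulz advances all factors of a tree tensor network simultaneously. Its first-order error bound does not involve small singular values. These authors proved the bound for Tucker tensors by comparison with another integrator, and stated it for general trees with an indication of proof. We give a short direct proof for an arbitrary fixed tree under the same assumptions: the vector field is bounded, Lipschitz continuous and nearly tangential, and the substeps are solved exactly. The proof rests on an exact recursion over the tree for the deviation from a projected Euler step. The constants are explicit. They depend on the number of nodes, and the constant of the truncation error also depends on the norm of the initial value.

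## 1. Introduction

Dynamical low-rank approximation [9] replaces the solution of a large tensor differential equation

$$\dot A(t)=F(A(t)),\qquad A(t_0)=A_0, \tag{1.1}$$

by a curve of tensors in a compressed format, such as tree tensor networks (TTNs). The curvature of the approximation manifold is large when the factors have small singular values. One therefore seeks error bounds in which these singular values do not appear. Such robust bounds go back to [7]. They were given for TTN integrators based on projector splitting in [5] and on rank-adaptive basis update and Galerkin (BUG) steps in [4].

Ceruti, Kusch, Lubich and Sulz [3] extended the parallel matrix integrator of [2] to TTNs. Their main theorem [3, Section 4.7] concerns a bounded and Lipschitz continuous $F$ whose normal component is at most $\varepsilon$ near the solution. For step size $h$, initial error $\delta$ and truncation tolerance $\vartheta$, it bounds the error after $k$ steps by $c_1h+c_2\varepsilon+c_3\delta+c_4k\vartheta$ on a finite time interval.

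For Tucker tensors, the proof in [3] compares the core tensor, block by block, with that of the rank-adaptive BUG integrator and then invokes the error bound of [1]. For general trees, the details are omitted and the reader is referred to the induction in [5, Theorem 6.1]. The corresponding bound for the rank-adaptive TTN integrator is likewise stated without proof in [4].

In this paper we give a complete proof that

- treats matrices, Tucker tensors and general trees by one argument,
- uses no error bound or exactness property of another low-rank integrator, and
- uses the assumption on the normal component once per time step, for the full problem, with no transfer to reduced problems on subtrees.

We embed the result computed at each node into the full tensor space and compare it with the corresponding projection of a single tensor, the projected Euler step. The deviation at a node equals a local defect of size $O(h^2+h\varepsilon)$ plus orthogonal projections of the deviations at its children. Summing over the nodes gives the local error.

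Several ingredients come from earlier work. Projected Euler and Runge–Kutta steps were analyzed by Kieri and Vandereycken [8]. Nobile and Riffaud [12] observed that, for matrices and explicit Euler substeps, the BUG bases represent the projected Euler step exactly. Hauck, Kusch and Schotthöfer [6] analyze high-order parallel matrix integrators by comparison with projected Runge–Kutta steps. Describing tangent vectors by nested projections is familiar from tensor trains [11], and the reduction to subtrees is that of [5]. The closest recent work on tensors is by Kusch and Sulz [10], who prove robust bounds for different, second-order integrators and also telescope over the modes. BUG integrators for TTNs are further studied in the thesis [13]. Our contribution is the recursion (4.4) and the proof built on it.

Section 2 recalls the integrator and bounds the truncation error. Section 3 rewrites one step in terms of orthogonal projections. Section 4 states and proves the error bound.

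## 2. The parallel tree tensor network integrator

### 2.1. Tree tensor networks

We use the formalism of [3, 5]. Fix a tree $\bar\tau$ with $d$ nodes, leaves included, and identify each node with the subtree below it. An inner node with children $\tau_1,\dots,\tau_m$ is written $\tau=(\tau_1,\dots,\tau_m)$. For a leaf we put $m=0$, so that sums and products over its children are empty. We write $\tau\le\bar\tau$ for any node and $\tau<\bar\tau$ for a node other than the root.

Each leaf $l$ has a dimension $n_l$, and $n_\tau$ is the product of the dimensions of the leaves of $\tau$. Each node has a rank $r_\tau$, with $r_{\bar\tau}=1$. Let $\mathcal V_\tau=\mathbb C^{r_\tau}\otimes\mathbb C^{n_\tau}$. For an inner node we view this space as $\mathbb C^{r_\tau\times n_{\tau_1}\times\dots\times n_{\tau_m}}$, with modes $0,\dots,m$. Equation (1.1) is posed in $\mathcal V=\mathcal V_{\bar\tau}$, and $\|\cdot\|$ is the Euclidean norm. We denote matricization in mode $i$ by $\mathbf{Mat}_i$, its inverse by $\mathrm{Ten}_i$, and multiplication by a matrix in mode $i$ by $\times_i$.

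A TTN consists of basis matrices $\mathbf U_l\in\mathbb C^{n_l\times r_l}$ at the leaves and connecting tensors $C_\tau\in\mathbb C^{r_\tau\times r_{\tau_1}\times\dots\times r_{\tau_m}}$ at the inner nodes. These define recursively

$$\mathbf U_\tau=\mathbf{Mat}_0\bigl(C_\tau\times_{i=1}^m\mathbf U_{\tau_i}\bigr)^\top\in\mathbb C^{n_\tau\times r_\tau},$$

and the represented tensor is $C_{\bar\tau}\times_{i=1}^m\mathbf U_{\bar\tau_i}$. The TTN is *orthonormal* if $\mathbf U_\tau$ has orthonormal columns for all $\tau<\bar\tau$. For inner nodes $\tau<\bar\tau$, the same then holds for $\mathbf{Mat}_0(C_\tau)^\top$.

The TTNs with given ranks and factors of full multilinear rank form a smooth manifold $\mathcal M\subset\mathcal V$; see [14] and [4, Section 2.2]. On $\mathcal M$, the matricization whose rows are indexed by the leaves of $\tau$ has rank $r_\tau$ and the same range as $\mathbf U_\tau$.

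**Reduction to subtrees.** Let $Y^0\in\mathcal M$ be an orthonormal TTN, and set $Y^0_{\bar\tau}=Y^0$ and $F_{\bar\tau}=F$. Given $Y_\tau^0=C_\tau^0\times_{i=1}^m\mathbf U_{\tau_i}$, take QR decompositions $\mathbf{Mat}_i(C^0_\tau)^\top=\mathbf Q_{\tau_i}\mathbf S_{\tau_i}^\top$. The matrix

$$\mathbf V_{\tau_i}^*=\mathbf{Mat}_i\bigl(\mathrm{Ten}_i(\mathbf Q_{\tau_i}^\top)\times_{j\ne i}\mathbf U_{\tau_j}\bigr) \tag{2.1}$$

has orthonormal rows, and $\mathbf{Mat}_i(Y^0_\tau)=\mathbf U_{\tau_i}\mathbf S_{\tau_i}\mathbf V_{\tau_i}^*$. The prolongation

$$\pi_{\tau,i}:\mathcal V_{\tau_i}\to\mathcal V_\tau,\qquad \pi_{\tau,i}Z=\mathrm{Ten}_i\bigl(\mathbf{Mat}_0(Z)^\top\mathbf V_{\tau_i}^*\bigr),$$

is therefore an isometry. With its adjoint $\pi_{\tau,i}^\dagger$, define

$$F_{\tau_i}=\pi_{\tau,i}^\dagger\circ F_\tau\circ\pi_{\tau,i},\qquad Y^0_{\tau_i}=\pi_{\tau,i}^\dagger Y_\tau^0 .$$

Then

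$$\mathbf{Mat}_0(Y^0_{\tau_i})^\top=\mathbf U_{\tau_i}\mathbf S_{\tau_i},\qquad \pi_{\tau,i}Y^0_{\tau_i}=Y^0_\tau. \tag{2.2}$$

If $\tau_i$ is an inner node, the construction continues with $C^0_{\tau_i}=C_{\tau_i}\times_0\mathbf S_{\tau_i}^\top$.

### 2.2. Formulation of the algorithm

One step of [3, Algorithms 1–4] from $t_0$ to $t_1=t_0+h$ has three parts. We leave out the zero columns that are used there as padding.

1. **Evolve** (all nodes in parallel). At a leaf $l$, solve $\dot Y_l=F_l(Y_l)$ with $Y_l(t_0)=Y_l^0$, and set $\widehat Y_l^1=Y_l(t_1)$. At an inner node $\tau$, solve

   $$\dot{\bar C}_\tau=F_\tau\bigl(\bar C_\tau\times_{i=1}^m\mathbf U_{\tau_i}\bigr)\times_{i=1}^m\mathbf U_{\tau_i}^*,\qquad \bar C_\tau(t_0)=C_\tau^0. \tag{2.3}$$

2. **Augment** (from the leaves to the root). At an inner node $\tau$ whose children have been processed, compute the blocks

   $$\widetilde C_{\tau_i}=hF_\tau(Y_\tau^0)\times_i\widetilde{\mathbf U}_{\tau_i}^*\times_{j\ne i}\mathbf U_{\tau_j}^*.$$

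   The augmented connecting tensor consists of $\bar C_\tau(t_1)$, these blocks and zeros. It represents

   $$\widehat Y_\tau^1=\bar C_\tau(t_1)\times_{i=1}^m\mathbf U_{\tau_i}+\sum_{i=1}^m\widetilde C_{\tau_i}\times_i\widetilde{\mathbf U}_{\tau_i}\times_{j\ne i}\mathbf U_{\tau_j}. \tag{2.4}$$

   At every node $\tau<\bar\tau$, extend $\mathbf U_\tau$ to an orthonormal basis $\widehat{\mathbf U}_\tau=(\mathbf U_\tau,\widetilde{\mathbf U}_\tau)$ of the range of $\bigl(\mathbf U_\tau,\mathbf{Mat}_0(\widehat Y_\tau^1)^\top\bigr)$. At inner nodes this is done on the small coefficient matrices with respect to the bases $\widehat{\mathbf U}_{\tau_i}$. The result $\widehat Y^1=\widehat Y^1_{\bar\tau}$ is thus an orthonormal TTN.

3. **Truncate** $\widehat Y^1$ to $Y^1$ with tolerance $\vartheta$, as described below.

Repeating the step yields approximations $Y_k$ at $t_k=t_0+kh$. As in [3], the differential equations in part 1 are solved exactly, and each step starts from an orthonormal representation of full rank. A tree of height one gives the Tucker integrator of [3, Section 3], and in particular the matrix integrator.

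### 2.3. Rank truncation

The truncation [4, Algorithm 7] visits the inner nodes from the root to the leaves. Let $C$ be the current connecting tensor at $\tau$. For each $i$, let $\mathbf G_{\tau_i}$ consist of the fewest leading left singular vectors of $\mathbf{Mat}_i(C)$ such that the discarded singular values have Euclidean norm at most $\vartheta$. Then $C$ is multiplied by $\mathbf G_{\tau_i}^*$ in mode $i$, and the factor at $\tau_i$ is multiplied by $\mathbf G_{\tau_i}^\top$ in mode $0$. At a leaf, that factor is $\widehat{\mathbf U}_l^\top$.

The following is a variant of [4, Theorem A.1]. We include a proof for completeness.

**Lemma 2.1.** *The truncated tensor satisfies*

$$\|Y^1\|\le\|\widehat Y^1\|,\qquad \|Y^1-\widehat Y^1\|\le(d-1)\max\{1,\|\widehat Y^1\|\}\,\vartheta .$$

*Proof.* Truncation inserts the orthogonal projection $\mathbf G_\sigma\mathbf G_\sigma^*$ on the edge above each of the $d-1$ nodes $\sigma<\bar\tau$. Regard each factor below the root as a linear map from its mode $0$ to its other modes. By orthonormality, it is an isometry. With any of the projections inserted, the network is therefore a composition of maps of operator norm at most $1$, applied to the root tensor, whose norm is $\|\widehat Y^1\|$. This gives the first bound.

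Now insert the projections one at a time, in the order in which they are computed. The change caused by one insertion is a network of the same kind in which $C$ is replaced by $C\times_i(\mathbf I-\mathbf G_{\tau_i}\mathbf G_{\tau_i}^*)$, a tensor of norm at most $\vartheta$. The change thus has norm at most $\vartheta$ if $C$ is the root tensor, and at most $\vartheta\|\widehat Y^1\|$ otherwise. ∎

## 3. The integrator in the full tensor space

### 3.1. Projections

Compose the prolongations by setting $\pi_{\bar\tau}=I$ and $\pi_{\tau_i}=\pi_\tau\pi_{\tau,i}$. Then $\pi_\tau:\mathcal V_\tau\to\mathcal V$ is an isometry, $F_\tau=\pi_\tau^\dagger\circ F\circ\pi_\tau$ and $\pi_\tau Y_\tau^0=Y^0$. Let

$$R_\tau=\pi_\tau\pi_\tau^\dagger$$

be the orthogonal projection onto its range. Note that $R_{\bar\tau}=I$.

For $\sigma<\bar\tau$, let $P_\sigma$ and $\widetilde P_\sigma$ be the orthogonal projections that apply $\mathbf U_\sigma\mathbf U_\sigma^*$ and $\widetilde{\mathbf U}_\sigma\widetilde{\mathbf U}_\sigma^*$, respectively, to the indices of the leaves of $\sigma$. Since $P_\sigma\widetilde P_\sigma=0$, their sum $\widehat P_\sigma=P_\sigma+\widetilde P_\sigma$ is also an orthogonal projection. When a node $\tau$ is fixed, we abbreviate the subscript $\tau_i$ of these projections to $i$.

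We need three facts.

- **(a)** $\pi_\tau$ and $R_\tau$ commute with every linear map that acts only on the leaves of $\tau$.
- **(b)** $R_\sigma Y^0=P_\sigma Y^0=Y^0$ for $\sigma<\bar\tau$.
- **(c)** $R_\tau R_i=R_i$, and $P_jR_i=R_i$ for $j\ne i$.

Fact (a) holds because prolongations act only on mode $0$, and (b) follows from (2.2). Fact (c) holds because $\pi_{\tau_i}=\pi_\tau\pi_{\tau,i}$ and because (2.1) contains the factor $\mathbf U_{\tau_j}$ in mode $j$.

For each node, define

$$\Pi_\tau=R_\tau\prod_{j=1}^mP_j,\qquad \widehat\Pi_\tau=\Pi_\tau+\sum_{i=1}^mR_\tau\widetilde P_i\prod_{j\ne i}P_j .$$

For a leaf, both equal $R_\tau$. The factors in each product commute, by (a) and because different children have disjoint leaves. Any two of the $m+1$ terms of $\widehat\Pi_\tau$ have product zero, since $P_i\widetilde P_i=0$. Hence $\Pi_\tau$, $\widehat\Pi_\tau$ and $\widehat\Pi_\tau-\Pi_\tau$ are orthogonal projections. By (b), $\widehat\Pi_\tau Y^0=Y^0$.

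**Lemma 3.1.** *For every node $\tau$, the tensor $Z_\tau=\pi_\tau\widehat Y_\tau^1$ satisfies*

$$Z_\tau=X_\tau(t_1)+h(\widehat\Pi_\tau-\Pi_\tau)F(Y^0),\qquad\text{where}\quad \dot X_\tau=\Pi_\tau F(X_\tau),\quad X_\tau(t_0)=Y^0.$$

*Moreover, $\widehat P_\tau Z_\tau=Z_\tau$ for $\tau<\bar\tau$.*

*Proof.* Put $X_l=\pi_lY_l$ at a leaf and $X_\tau=\pi_\tau(\bar C_\tau\times_{i=1}^m\mathbf U_{\tau_i})$ at an inner node. By (a), the equations in part 1 of the algorithm become $\dot X_\tau=\Pi_\tau F(X_\tau)$. The $i$th summand in (2.4) equals $h\widetilde P_i\prod_{j\ne i}P_j\,\pi_\tau^\dagger F(Y^0)$, so applying $\pi_\tau$ to (2.4) gives the formula. The last claim holds by (a), because the range of $\widehat{\mathbf U}_\tau$ contains that of $\mathbf{Mat}_0(\widehat Y^1_\tau)^\top$. ∎

### 3.2. Tangent vectors

The next identity says that the part of a tangent vector missed at a node is the sum of the parts missed by the augmented bases of its children.

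**Lemma 3.2.** *For every $E\in\mathcal T_{Y^0}\mathcal M$ and every node $\tau$,*

$$(R_\tau-\widehat\Pi_\tau)E=\sum_{i=1}^m(I-\widehat P_i)R_iE .$$

*Proof.* For a leaf, both sides vanish. Let $\tau$ be an inner node, and let $Y(s)$ be a smooth curve in $\mathcal M$ with $Y(0)=Y^0$ and $Y'(0)=E$. Let $P_i(s)$ be defined like $P_i$, with $Y(s)$ in place of $Y^0$. It is differentiable, because it projects onto the range of a matricization of $Y(s)$ of constant rank. Differentiating $Y(s)=P_i(s)Y(s)$ at $s=0$ gives

$$D_i:=(I-P_i)E=P_i'(0)Y^0 .$$

The map $P_i'(0)$ acts only on the leaves of $\tau_i$. By (a) and (b), we obtain

$$D_i=R_iD_i=(I-P_i)R_iE. \tag{3.1}$$

By (c), $D_i$ is therefore fixed by $R_\tau$ and by all $P_j$ with $j\ne i$. Telescoping the product in $\Pi_\tau$, and using $\widetilde P_iE=\widetilde P_iD_i$, we find

$$(R_\tau-\Pi_\tau)E=\sum_{i=1}^mR_\tau P_1\cdots P_{i-1}D_i=\sum_{i=1}^mD_i,\qquad (\widehat\Pi_\tau-\Pi_\tau)E=\sum_{i=1}^m\widetilde P_iD_i .$$

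Subtract these equations and use (3.1) together with $(I-\widetilde P_i)(I-P_i)=I-\widehat P_i$. ∎

The derivative $P_i'(0)$ can be large in the presence of small singular values. The proof uses only that it commutes with $R_i$, and never estimates its size.

## 4. Robust error bound

Let $\mathcal M^k$ be the manifold of TTNs with the ranks of $Y_k$, and let $\mathcal P^k(Y)$ be the orthogonal projection onto $\mathcal T_Y\mathcal M^k$. The assumptions are those of [3].

1. For all $Y,\widetilde Y\in\mathcal V$, we have $\|F(Y)\|\le B$ and $\|F(Y)-F(\widetilde Y)\|\le L\|Y-\widetilde Y\|$.
2. We have $\|(I-\mathcal P^k(Y))F(Y)\|\le\varepsilon$ for $Y\in\mathcal M^k$ near the exact solution on $[t_k,t_{k+1}]$. The neighborhood is understood to contain $Y_k$ (see Remark 4.2).
3. The starting value satisfies $\|Y_0-A(t_0)\|\le\delta$.

**Theorem 4.1.** *Under assumptions 1–3, the parallel BUG integrator on a tree with $d$ nodes satisfies, for every step size $h>0$,*

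$$\|Y_k-A(t_k)\|\le c_1h+c_2\varepsilon+c_3\delta+c_4k\vartheta,\qquad t_0\le t_k\le T.$$

*With $T_*=T-t_0$ and $\kappa=(d-1)\max\{1,\|Y_0\|+2BT_*\}$, one can take*

$$c_3=e^{LT_*},\qquad c_2=(d+1)T_*c_3,\qquad c_1=\tfrac12LBc_2,\qquad c_4=\kappa c_3. \tag{4.1}$$

*In particular, the constants do not depend on the singular values of matricizations of the connecting tensors, on the ranks or on the dimensions.*

*Proof.* Consider a step starting from $Y^0=Y_k$, with its time interval relabeled as $[t_0,t_1]$. Put

$$N=(I-\mathcal P^k(Y^0))F(Y^0),\qquad E=Y^0+h\bigl(F(Y^0)-N\bigr),\qquad \mu_k=\tfrac12LBh^2+h\|N\| .$$

The manifold is invariant under multiplication by positive scalars, so $Y^0$ is itself a tangent vector at $Y^0$. Hence the projected Euler step $E$ is one as well.

1. *The defect at a node.* Lemma 3.1 and $\widehat\Pi_\tau Y^0=Y^0$ give

   $$Z_\tau-\widehat\Pi_\tau E=\int_{t_0}^{t_1}\Pi_\tau\bigl(F(X_\tau(t))-F(Y^0)\bigr)\,dt+h\widehat\Pi_\tau N. \tag{4.2}$$

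   Since $\|X_\tau(t)-Y^0\|\le B(t-t_0)$, it follows that

   $$\|Z_\tau-\widehat\Pi_\tau E\|\le\mu_k. \tag{4.3}$$

2. *The recursion.* Let $\Delta_\tau=Z_\tau-R_\tau E$. By Lemma 3.1, $(I-\widehat P_i)Z_{\tau_i}=0$. Lemma 3.2 therefore yields the identity

   $$\Delta_\tau=(Z_\tau-\widehat\Pi_\tau E)+\sum_{i=1}^m(I-\widehat P_i)\Delta_{\tau_i}. \tag{4.4}$$

   Thus $\|\Delta_\tau\|\le\mu_k+\sum_i\|\Delta_{\tau_i}\|$ at every node, including the leaves. At the root, $\Delta_{\bar\tau}=\widehat Y^1-E$. Each node contributes once, and so

   $$\|\widehat Y^1-E\|\le d\,\mu_k. \tag{4.5}$$

3. *The global error.* Lemma 3.1 at the root gives $\|\widehat Y^1\|\le\|Y^0\|+2hB$, and truncation does not increase the norm. Up to time $T$, all augmented tensors thus have norm at most $\|Y_0\|+2BT_*$. By Lemma 2.1, every truncation error is at most $\kappa\vartheta$. Together with (4.5) and assumption 1, this gives

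   $$\|Y_{k+1}-Y_k-hF(Y_k)\|\le d\,\mu_k+h\|N\|+\kappa\vartheta,$$

   $$\|A(t_{k+1})-A(t_k)-hF(A(t_k))\|\le\tfrac12LBh^2 .$$

   The errors $e_k=\|Y_k-A(t_k)\|$ therefore satisfy

   $$e_{k+1}\le(1+hL)e_k+(d+1)\mu_k+\kappa\vartheta. \tag{4.6}$$

   By assumption 2, $\mu_k\le\frac12LBh^2+h\varepsilon$. With assumption 3, we conclude that

   $$e_k\le e^{Lkh}\Bigl(\delta+(d+1)\,kh\,\bigl(\tfrac12LBh+\varepsilon\bigr)+\kappa k\vartheta\Bigr).$$

   Since $kh\le T_*$, this is the stated bound. ∎

**Remark 4.2 (the neighborhood in assumption 2).** The assumption is used only at $Y=Y_k$. Suppose it is known only for $\|Y-A(t_k)\|\le\rho$. Induction on $k$ then shows that the iterates stay in these neighborhoods, and that the theorem holds, as long as its right-hand side is at most $\rho$.

Even this smallness condition can be dropped. Since always $\|N\|\le B$, we have $\|N\|\le\varepsilon+(B/\rho)e_k$ whether or not $e_k\le\rho$. By (4.6), the theorem then holds with $c_3=\exp\bigl((L+(d+1)B/\rho)T_*\bigr)$ in (4.1).

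**Remark 4.3 (dependence of the constants).** The statement in [3] names only $B$, $L$ and $T$ as the quantities on which the constants depend. This has to be read with the tree and the size of the initial value fixed. Both already enter the truncation estimate quoted in [3, Section 4.4], and neither can be removed from $c_4$.

To see this, let $F=0$ and let the root have $p\ge2$ children with two leaves each. For orthonormal vectors $a,b$ and small $\vartheta$, take

$$Y_0=A_0=M\,u^{\otimes p},\qquad u=\sqrt{1-\vartheta^2}\;a\otimes a+\vartheta\,b\otimes b .$$

Truncation removes the second term of each factor $u$. The error after one step is $M\bigl(1-(1-\vartheta^2)^p\bigr)^{1/2}$. Letting $h\to0$ and then $\vartheta\to0$ shows that $c_4\ge M\sqrt p$.

The dependence on $\|Y_0\|$ comes only from truncation below the root. By the proof of Lemma 2.1, one can take $\kappa=d-1$ for Tucker tensors, and also for general trees if the tolerance below the root is divided by $\|\widehat Y^1\|$. More generally, any truncation procedure with error at most $\kappa\vartheta$ gives the theorem with that value of $\kappa$.
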